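# Optimal Inapproximability of Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of fitting a linear model with few variables when a very sparse exact fit is promised to exist. For problems with $m$ variables, this task has been known since the 1990s to be hard to approximate within a factor $2^{\log^{1-\epsilon}m}$, unless NP has quasi-polynomial time algorithms. Polynomial factors were known under an additional conjecture on projection games. Under the original assumption alone, we raise the factor to $m^{1-\epsilon}$, which is the best possible exponent. Specifically, given a $\{0,\pm1\}$-valued system with a binary solution of sparsity $m^{o(1)}$, it is hard to find a vector with $m^{1-\epsilon}$ non-zero entries and squared residual $m^{-1-\epsilon}$. The exponent of the residual is optimal as well, since Orthogonal Least-Squares (OLS) reaches $m^{-1+\epsilon+o(1)}$ with the same number of variables. Hence no efficient algorithm improves the worst-case convergence rate of greedy selection by a polynomial factor. The reduction is deterministic and does not use the PCP theorem. We extend the result to noisy regression with fixed and Gaussian designs, and apply it to feature selection for linear classifiers.

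## 1 Introduction

Selecting a few variables that explain a response is a basic task in machine learning, statistics and signal processing. In the linear setting, one observes

$$\mathbf y=\mathbf A\mathbf x+\boldsymbol\nu, \tag{1}$$

where $\mathbf A\in\mathbb R^{n\times m}$ is the design matrix, $\boldsymbol\nu$ is noise, and $\mathbf x$ has at most $k$ non-zero entries. The natural estimator solves

$$\min_{\hat{\mathbf x}}\ \|\mathbf y-\mathbf A\hat{\mathbf x}\|_2^2\quad\text{subject to}\quad\|\hat{\mathbf x}\|_0\le k. \tag{2}$$

Since (2) is NP-hard [1], practical methods select more than $k$ variables and tolerate some residual error. We ask how much of either relaxation an efficient method needs when $\mathbf A$ is arbitrary. Earlier work falls into three groups.

1) *Algorithms.* Greedy schemes such as OLS [1, 2] have bounds on the number of selected variables that depend on the conditioning of $\mathbf A$. Without assumptions on $\mathbf A$, their squared residual after $p$ steps decays as $1/p$ [3, 4]. At the other extreme, ordinary least squares fits noiseless data exactly but may use all $m$ variables.

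2) *Lower bounds for particular kinds of estimators.* Zhang, Wainwright and Jordan [5] proved a gap between the prediction errors of efficient and inefficient estimators with $k$-sparse output. Gupte and Vaikuntanathan [6] studied the fine-grained complexity of finding such an output. Lin, Mirrokni and Woodruff [7] recently gave a conditional lower bound in terms of the restricted condition number. When the output is unrestricted, there is evidence that efficient estimators need about $k^2$ samples [8, 9].

3) *Hardness of approximation.* Building on Arora, Babai, Stern and Sweedyk [10], Amaldi and Kann [11] showed that the sparsest solution of a real linear system cannot be approximated within $2^{\log^{1-\epsilon}m}$ unless NP has quasi-polynomial time algorithms. They also treated the minimum number of features of a linear classifier. Foster, Karloff and Thaler [12] obtained the same factor for algorithms that may leave a residual, and for noisy measurements. They obtained a factor $m^{\Omega(1)}$ by further assuming a form of the Projection Games Conjecture. Polynomial-factor NP-hardness has been announced for the related closest vector and binary nearest codeword problems [13]. The coefficients in those problems are discrete, and we do not know how to deduce the real case from them. To our knowledge, no polynomial factor was known for real coefficients under the assumptions of [11, 12] without the additional conjecture.

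### 1.1 Contributions

We close the gap between $2^{\log^{1-\epsilon}m}$ and the trivial factor $m$. For every $\epsilon\in(0,1)$, we give a deterministic quasi-polynomial time reduction that maps a graph to a matrix $\mathbf A\in\{0,\pm1\}^{m\times m}$, a unit vector $\mathbf y$, and an integer $k\le 2^{(\log m)^\epsilon}$ with the following properties (Theorems 2 and 7).

- If the graph is 3-colorable, then $\mathbf y=\mathbf A\mathbf x$ for a $k$-sparse $\mathbf x\in\{0,1\}^m$.
- Otherwise, every $\mathbf x\in\mathbb R^m$ with $\|\mathbf x\|_0\le m^{1-\epsilon}$ has $\|\mathbf y-\mathbf A\mathbf x\|_2^2>m^{-1-\epsilon}$.

Ordinary least squares shows that the sparsity exponent cannot be improved, and OLS shows the same for the residual exponent. We derive the same sparsity barrier for noisy regression and for linear classification. These results concern algorithms that must return a sparse vector. They do not restrict dense predictors.

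The reduction has two parts. The first forces every solution of a small linear system to be large when the graph is not 3-colorable. Its analysis is a maximum principle: the largest block of a solution cannot grow much when two colors are appended to its labels, so some label determines all the colors. The second part repeats this growth and compresses the labels between repetitions, until a solution has to use $m^{1-\epsilon}$ columns.

We use three known ideas. Multilinear extensions, and the replacement of their coordinates one at a time, come from interactive proofs [14, 15]. Our hash functions are the lossless expanders of Kalev and Ta-Shma [16], which follow those of Guruswami, Umans and Vadhan [17]. The argument that such expanders preserve norms of sparse vectors is due to Berinde et al. [18]. We prove the versions that we need.

### 1.2 Organization

Section 2 fixes notation and recalls the guarantee of OLS. Section 3 describes the reduction. Section 4 analyzes it, first for noiseless and then for noisy measurements. Section 5 treats linear classifiers, and Section 6 concludes.

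## 2 Preliminaries

### 2.1 Notation

Matrices and vectors are written in bold, $\mathbf a_j$ is the $j$th column of $\mathbf A$, and logarithms are to base 2. QP and BPQP are the classes of problems solvable in deterministic and in randomized time $2^{\mathrm{polylog}}$, respectively.

We fix a rational $\epsilon\in(0,1)$, on which implied constants may depend, and set $\eta=\epsilon/10$ and $\rho=1-\eta$. The size of a real vector is measured by

$$\Phi(\mathbf u)=\sum_i|u_i|^{\rho}\qquad\text{and}\qquad\Psi(\mathbf u)=\sum_i\min\{|u_i|^{\rho^2},1\}.$$

For a map $\pi:\mathcal L\to\mathcal L'$ of finite sets and $\mathbf u\in\mathbb R^{\mathcal L}$, define $\pi_*\mathbf u\in\mathbb R^{\mathcal L'}$ by $(\pi_*\mathbf u)(\lambda')=\sum_{\pi(\lambda)=\lambda'}u(\lambda)$. For $\Theta\in\{\Phi,\Psi\}$, concavity gives

$$\Theta(\mathbf u+\mathbf u')\le\Theta(\mathbf u)+\Theta(\mathbf u'),\qquad\Theta(\pi_*\mathbf u)\le\Theta(\mathbf u), \tag{3}$$

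with equality in the second bound when $\pi$ is injective.

A family of maps $(H_s)_{s\in\mathbb F_q}$ with a common domain is *$(K,\delta)$-lossless* if every subset $\mathcal S$ of the domain with $|\mathcal S|\le K$ satisfies

$$\frac1q\sum_s|H_s(\mathcal S)|\ge(1-\delta)|\mathcal S|.$$

### 2.2 The OLS Algorithm

OLS starts with no columns. In each step, it adds the column that most reduces the distance from $\mathbf y$ to the span of the selected columns. Let $\mathbf r_p$ be the residual after $p$ steps. The following bound is standard [3, 4].

**Lemma 1.** *If $\mathbf y=\mathbf A\mathbf x$ and $L=\sum_j|x_j|\|\mathbf a_j\|_2$, then $\|\mathbf r_p\|_2^2\le L^2/(p+1)$.*

*Proof.* Assume $L>0$. Since $\|\mathbf r_p\|_2^2=\mathbf r_p^\top\mathbf y$, some non-zero column has $|\mathbf r_p^\top\mathbf a_j|/\|\mathbf a_j\|_2\ge\|\mathbf r_p\|_2^2/L$. Thus $b_p=\|\mathbf r_p\|_2^2/L^2$ satisfies $b_0\le1$ and $b_{p+1}\le b_p(1-b_p)$. While $b_{p+1}>0$, this gives $1/b_{p+1}\ge1/b_p+1$. ∎

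### 2.3 Table systems

A *table system* consists of tables and links. A table $T$ has a finite set $\mathcal L_T$ of labels. A link from $T$ to another table $T'$ is a map $\pi:\mathcal L_T\to\mathcal L_{T'}$.

A vector $\mathbf u$ on the system has one block $\mathbf u_T\in\mathbb R^{\mathcal L_T}$ for each table. The *defect* of a link is $\pi_*\mathbf u_T-\mathbf u_{T'}$. The *matrix of the system* maps $\mathbf u$ to the concatenation of all defects, and its entries lie in $\{0,\pm1\}$.

A choice of one label $\lambda_T$ per table is *consistent* if $\pi(\lambda_T)=\lambda_{T'}$ for every link. The indicator vector of a consistent choice has one non-zero entry per table, and all its defects vanish.

## 3 A Reduction Based on Lossless Hashing

The input is a graph on $t=2^\ell$ vertices. By adding isolated vertices, we may assume that $t$ exceeds any given constant. Let $q$ be a prime in $[t^4,2t^4]$, and set

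$$\delta=t^{-3},\qquad w=\ell^{\lceil4/\epsilon\rceil},\qquad d=w\ell+1,\qquad K=2^{w-1},$$

$$v=\lceil7d/\eta\rceil,\qquad h=\lfloor q^{1-\eta}\rfloor,\qquad m=q^{v+7d},\qquad r=\left\lceil\frac{2\log(2m)}{\eta\log K}\right\rceil.$$

All polynomials in this section belong to $\mathbb F_q[Y]$.

### 3.1 The inner system

Consider words of length $\ell$ over the alphabet $\mathbb F_q\cup\{\mathsf L,\mathsf R\}$, and identify the vertices with the words in $\{\mathsf L,\mathsf R\}^\ell$. Each letter defines a map on pairs of polynomials:

$$\chi_{\mathsf L}(a,b)=a,\qquad\chi_{\mathsf R}(a,b)=b,\qquad\chi_s(a,b)=a+(Y-s)^wb\quad(s\in\mathbb F_q).$$

For a word $P$, let $P^{j\to\sigma}$ be $P$ with its $j$th letter replaced by $\sigma$. Let $|P|$ be the number of letters of $P$ that lie in $\mathbb F_q$. Let $\mathcal P(P)$ be the set of polynomials of degree at most $w|P|$, which is less than $d$.

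A coloring $\alpha:\{\mathsf L,\mathsf R\}^\ell\to\{0,1,2\}\subset\mathbb F_q$ extends to all words by

$$\alpha(P)=\sum_i\alpha(i)\prod_{j:\ P_j\in\mathbb F_q,\ i_j=\mathsf R}(Y-P_j)^w.$$

The sum runs over the vertices $i$ that agree with $P$ wherever $P$ has an $\mathsf L$ or an $\mathsf R$. Then $\alpha(P)\in\mathcal P(P)$, and for every $j$,

$$\alpha(P)=\chi_{P_j}\big(\alpha(P^{j\to\mathsf L}),\alpha(P^{j\to\mathsf R})\big). \tag{4}$$

For $P\in\mathbb F_q^\ell$, the polynomial $\alpha(P)$ serves as a short hash of the entire coloring. We apply all of this notation componentwise to triples of words $\mathbf P$.

The inner system has the following tables. In the first column, $P$ ranges over $\mathbb F_q^\ell$, $i$ over the vertices, $e=(i,i')$ over the edges (each with one fixed orientation), $\mathbf P$ over all triples of words, and $j$ over $\{1,\dots,\ell\}$.

| Table | Labels | Label given by a proper coloring $\alpha$ |
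|---|---|---|
| $o$ | a single label | that label |
| $W_P$ | $f\in\mathcal P(P)$ | $\alpha(P)$ |
| $V_{P,i}$ | $(f,a)\in\mathcal P(P)\times\{0,1,2\}$ | $(\alpha(P),\alpha(i))$ |
| $E_{P,e}$ | $(f,a,a')\in\mathcal P(P)\times\{0,1,2\}^2$, $a\ne a'$ | $(\alpha(P),\alpha(i),\alpha(i'))$ |
| $C_{\mathbf P}$ | $\mathcal P(\mathbf P)$ | $\alpha(\mathbf P)$ |
| $O_{\mathbf P,j}$ | $\mathcal P(\mathbf P^{j\to\mathsf L})\times\mathcal P(\mathbf P^{j\to\mathsf R})$ | $(\alpha(\mathbf P^{j\to\mathsf L}),\alpha(\mathbf P^{j\to\mathsf R}))$ |

Triples that differ only in their $j$th letters share a single table $O_{\mathbf P,j}$. There are three kinds of links.

1. The links $W_P\to o$, $\;E_{P,e}\to W_P$, $\;E_{P,e}\to V_{P,i}$ and $E_{P,e}\to V_{P,i'}$ forget coordinates.
2. The link $E_{P,e}\to C_{(P,i,i')}$ is the inclusion, and the link $W_P\to C_{(P,P,P)}$ is $f\mapsto(f,f,f)$.
3. For every $\mathbf P$ and $j$, the link $O_{\mathbf P,j}\to C_{\mathbf P}$ acts on each of the three components by the map $\chi_\sigma$, where $\sigma$ is the $j$th letter of the corresponding word.

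Let $\mathbf B$ be the matrix of the inner system and $k_0$ its number of tables. Then $k_0=q^{O(\ell)}=2^{O(\ell^2)}$, and every table has at most $q^{6d}$ labels.

### 3.2 The outer system

Let $\mathcal Z$ be the set of polynomials of degree less than $v$. For each inner table $T$, fix an injection $\iota_T$ from $\mathcal Z\times\mathcal L_T$ into the polynomials of degree less than $v+6d$. For $s\in\mathbb F_q$, define

$$G_{T,s}(z,\lambda)=\iota_T(z,\lambda)\bmod(Y-s)^v\ \in\mathcal Z.$$

Algorithm 1 uses these maps to connect copies of the inner system.

---

**Algorithm 1.** Construction of $(\mathbf A,\mathbf y,k)$

1. Form a rooted tree of depth $r$. Every internal node $\tau$ has one child $\tau(T,s)$ for each inner table $T$ and each $s\in\mathbb F_q$.
2. For each node $\tau$ and inner table $T$, create a table $(\tau,T)$ with labels $\mathcal Z\times\mathcal L_T$. Identify the labels of $(\tau,o)$ with $\mathcal Z$. Let $k$ be the total number of tables.
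3. For each node $\tau$ and each inner link $\pi$ from $T$ to $T'$, link $(\tau,T)$ to $(\tau,T')$ by $(z,\lambda)\mapsto(z,\pi(\lambda))$.
4. For each internal node $\tau$ and each pair $(T,s)$, link $(\tau,T)$ to $(\tau(T,s),o)$ by $G_{T,s}$.
5. Let $\mathbf A$ be the matrix of this system, with one extra row that sums the block of $(\mathrm{root},o)$. Let $\mathbf y$ equal 1 in that row and 0 elsewhere.
6. Append zero rows to $(\mathbf A,\mathbf y)$ and copies of the first column to $\mathbf A$, until $\mathbf A$ is $m\times m$.

---

We have $\log m=\Theta(w\ell^2)$ and $r=O(\ell^2)$, so $k\le(k_0q)^{r+1}=2^{O(\ell^4)}$. Moreover, $w$, $d$ and $v$ are polylogarithmic in $t$, and $w\ge\ell^5$. Hence, for large $t$,

$$12wd/q\le\delta,\qquad6\ell t^2\delta\le\eta/30,\qquad2hv(v+6d)/q\le1/4, \tag{5}$$

$$4k_0/\delta\le K^{\eta/2},\qquad k^2\le q^d,\qquad(14/\delta)^3<m^{\epsilon/2}. \tag{6}$$

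For large $t$ we also have $h\ge2q^{1-2\eta}$. Since $m\le q^{(1+\eta)v}$, it follows that

$$h^v/2\ge q^{(1-2\eta)v}\ge m^{1-\epsilon}. \tag{7}$$

**Theorem 2.** *Algorithm 1 runs in time $2^{\mathrm{polylog}(t)}$. It returns $k\le2^{(\log m)^\epsilon}$ and $\mathbf A\in\{0,\pm1\}^{m\times m}$ with at most $k$ non-zero entries per column. If the graph is 3-colorable, then $\mathbf y=\mathbf A\mathbf x$ for a $k$-sparse $\mathbf x\in\{0,1\}^m$.*

*Proof.* Any two tables are joined by at most one link, and each table has at most $q^{v+6d}$ labels. By (6), there are at most $m$ rows and $m$ columns before step 6. A column has one non-zero entry for each link at its table and at most one more, for a total of at most $k$. The bound on $k$ holds for large $t$ because $(\log m)^\epsilon=\Omega(\ell^{4+2\epsilon})$. The running time is polynomial in $m=2^{\mathrm{polylog}(t)}$.

Given a proper coloring, the labels $\lambda_T$ listed in Section 3.1 are consistent by (4). Set $z_{\mathrm{root}}=0$ and $z_{\tau(T,s)}=G_{T,s}(z_\tau,\lambda_T)$. The labels $(z_\tau,\lambda_T)$ are then consistent in the outer system, and their indicator vector satisfies $\mathbf A\mathbf x=\mathbf y$. ∎

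## 4 Analysis of the Reduction

We now show that a graph with no 3-coloring yields an instance with no sparse approximate solution. We begin with four lemmas.

### 4.1 Lemmas

The first lemma is a variant of the expansion theorem of Kalev and Ta-Shma [16].

**Lemma 3.** *Let $q$ be prime, and let $h_0,w_0,d_0$ be positive integers with $h_0,d_0\le q$. Let $\mathcal F\subset\mathbb F_q[Y]$ consist of at most $h_0^{w_0}/2$ polynomials of degree less than $d_0$. Then $\mathcal F$ can be ordered so that, for each $f\in\mathcal F$, there are at most $2h_0w_0d_0$ values $s\in\mathbb F_q$ for which $f$ is congruent to an earlier member modulo $(Y-s)^{w_0}$.*

*Proof.* See Appendix A. ∎

**Corollary 3.1.** *(a) On the labels of any table $O_{\mathbf P,j}$, the maps $H_s(\mathbf a,\mathbf b)=\mathbf a+(Y-s)^w\mathbf b$ form a $(K,\delta)$-lossless family. (b) For every $T$, the family $(G_{T,s})_s$ is $(m^{1-\epsilon},1/4)$-lossless.*

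*Proof.* (a) Let $\mathcal S$ be a set of at most $K$ labels. For each $c\in\{1,2,3\}$, order the polynomials that occur in $\mathcal S$ as the $c$th component of $\mathbf a$, using Lemma 3 with $(h_0,w_0,d_0)=(2,w,d)$. Call $s$ *bad* for $(\mathbf a,\mathbf b)$ if some component of $\mathbf a$ is congruent modulo $(Y-s)^w$ to an earlier polynomial in its ordering. Each label has at most $12wd\le\delta q$ bad values.

Suppose that $s$ is bad for neither $(\mathbf a,\mathbf b)$ nor $(\mathbf a',\mathbf b')$, and that their images under $H_s$ agree. Then $\mathbf a\equiv\mathbf a'$ modulo $(Y-s)^w$, which forces $\mathbf a=\mathbf a'$ and hence $\mathbf b=\mathbf b'$. So $H_s$ is injective on the labels for which $s$ is not bad. Averaging over $s$ proves the claim.

(b) Apply Lemma 3 with $(h_0,w_0,d_0)=(h,v,v+6d)$ to $\iota_T(\mathcal S)$, and use (5) and (7). ∎

The next lemma adapts the argument of [18] to our two measures of size.

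**Lemma 4.** *Let $(H_s)$ be $(K',\delta')$-lossless, let $\|\mathbf u\|_0\le K'$, and let $\Theta\in\{\Phi,\Psi\}$. Then $\Theta((H_s)_*\mathbf u)\ge(1-2\delta')\Theta(\mathbf u)$ for some $s$.*

*Proof.* List the support of $\mathbf u$ in order of decreasing magnitude, and let $\theta_1\ge\dots\ge\theta_N$ be the contributions of its entries to $\Theta(\mathbf u)$. Say that an entry *collides* under $s$ if an earlier entry has the same image under $H_s$. Applying (3) to each fiber of $H_s$ gives

$$\Theta((H_s)_*\mathbf u)\ge\Theta(\mathbf u)-2\sum_{i\text{ collides under }s}\theta_i.$$

Let $c_i$ be the fraction of values $s$ under which entry $i$ collides. Losslessness, applied to the first $j$ entries, gives $\sum_{i\le j}c_i\le\delta'j$. With $\theta_{N+1}=0$,

$$\sum_ic_i\theta_i=\sum_j(\theta_j-\theta_{j+1})\sum_{i\le j}c_i\le\delta'\,\Theta(\mathbf u).$$

Averaging the first inequality over $s$ completes the proof. ∎

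The following maximum principle is the main step of the analysis.

**Lemma 5.** *Suppose that the graph is not 3-colorable. Let $\mathbf u$ be a vector on the inner system with at most $K$ non-zero entries in each table. If the value of $\Phi$ on every defect of $\mathbf u$ is at most $\beta$, then $|u_o|^\rho\le2\beta/\delta$.*

*Proof.* Write $F(T)=\Phi(\mathbf u_T)$ and $F^*=\max_PF(W_P)$. By (3), every link $\pi$ from $T$ to $T'$ satisfies

$$\Phi(\pi_*\mathbf u_T)-\beta\le F(T')\le\Phi(\pi_*\mathbf u_T)+\beta\le F(T)+\beta. \tag{8}$$

In particular, $|u_o|^\rho\le F^*+\beta$, so it suffices to prove $F^*\le\beta/\delta$. We assume instead that $\beta<\delta F^*$, and construct a proper coloring.

*Step 1: appending two colors barely increases the size.* Fix $P\in\mathbb F_q^\ell$ and an edge $e=(i,i')$, and let $\mathbf P_0=(P,i,i')$. The inclusion link is injective, so $F(C_{\mathbf P_0})\ge F(E_{P,e})-\beta$.

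We make the three words equal, one position at a time. Given $\mathbf P_{j-1}$, let $O=O_{\mathbf P_{j-1},j}$. By (8), $F(O)\ge F(C_{\mathbf P_{j-1}})-\beta$. For every $s\in\mathbb F_q$, the table $O$ is also linked, through the map $H_s$, to the table $C_{\mathbf P}$ with $\mathbf P=\mathbf P_{j-1}^{j\to s}$. By Corollary 3.1(a), Lemma 4 and (8), there is an $s$ such that $\mathbf P_j=\mathbf P_{j-1}^{j\to s}$ satisfies

$$F(C_{\mathbf P_j})\ge(1-2\delta)F(O)-\beta\ge(1-2\delta)F(C_{\mathbf P_{j-1}})-2\beta.$$

After $\ell$ steps, $\mathbf P_\ell=(P',P',P')$ for some $P'\in\mathbb F_q^\ell$. The link from $W_{P'}$ gives $F^*\ge F(W_{P'})\ge F(C_{\mathbf P_\ell})-\beta$. Altogether,

$$F^*\ge(1-2\ell\delta)F(E_{P,e})-(2\ell+2)\beta.$$

Since $\beta<\delta F^*$, and $\ell\delta\le1/14$ by (5), we obtain

$$F(E_{P,e})\le\frac{1+4\ell\delta}{1-2\ell\delta}F^*\le(1+7\ell\delta)F^*. \tag{9}$$

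*Step 2: choosing one label.* Now fix $P$ with $F(W_P)=F^*$. For $f\in\mathcal P(P)$, let $g(f)$ be the entry of $\mathbf u_{W_P}$ at $f$. Let $\mathbf g_e^f\in\mathbb R^6$ and $\mathbf g_i^f\in\mathbb R^3$ be the slices at $f$ of $\mathbf u_{E_{P,e}}$ and $\mathbf u_{V_{P,i}}$. Let $S_e^f$ be the sum of the entries of $\mathbf g_e^f$, and let $\mathbf g_{e,i}^f\in\mathbb R^3$ be its marginal on the color of the endpoint $i$. Define

$$\Delta(f)=\sum_e\Big[\big(\Phi(\mathbf g_e^f)-|S_e^f|^\rho\big)+|S_e^f-g(f)|^\rho+\sum_{i\in e}\Phi(\mathbf g_{e,i}^f-\mathbf g_i^f)\Big].$$

The three terms in the brackets are non-negative. Fix $e$ and sum each of them over $f$. By (8) we have $\sum_f|S_e^f|^\rho\ge F^*-\beta$, so by (9) the first sum is at most $7\ell\delta F^*+\beta$. The other two sums measure defects, and are at most $\beta$ and $2\beta$. There are at most $t^2/2$ edges. Setting $\gamma=\eta/30$ and using (5), we get

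$$\sum_f\Delta(f)\le\tfrac12t^2(7\ell+4)\delta F^*\le\gamma\sum_f|g(f)|^\rho.$$

Since $F^*>0$, there is an $f$ with $g(f)\ne0$ and $\Delta(f)\le\gamma|g(f)|^\rho$. This inequality is homogeneous in $\mathbf u$, so we may rescale to $g(f)=1$.

*Step 3: reading off the coloring.* For every edge $e$, we now have $|S_e^f-1|\le\gamma$ and $\Phi(\mathbf g_e^f)\le1+2\gamma$. Let $\mu=\|\mathbf g_e^f\|_\infty$. Then

$$1-\gamma\le\|\mathbf g_e^f\|_1\le\mu^\eta\,\Phi(\mathbf g_e^f)\le\mu^\eta(1+2\gamma),$$

so $\mu\ge(1-3\gamma)^{1/\eta}\ge1-3\gamma/\eta=0.9$. Let $(a,a')$ be the pair of colors at which $\mu$ is attained. The other entries contribute at most $1+2\gamma-0.9<0.11$ to $\Phi(\mathbf g_e^f)$, so their absolute values sum to less than $0.11$.

Let $e=(i,i')$. Each entry of $\mathbf g_{e,i}^f-\mathbf g_i^f$ has magnitude at most $\gamma<0.01$. Therefore $a$ is the only color at which $\mathbf g_i^f$ has magnitude greater than $1/2$. The same holds for $a'$ and $\mathbf g_{i'}^f$.

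Assign to each non-isolated vertex $i$ the unique color at which $\mathbf g_i^f$ has magnitude greater than $1/2$. This rule does not depend on any edge. Every edge receives its pair $(a,a')$, and $a\ne a'$ by the definition of $E_{P,e}$. The coloring is thus proper, a contradiction. ∎

The last lemma removes the sparsity assumption from Lemma 5.

**Lemma 6.** *If the graph is not 3-colorable, then every vector $\mathbf u$ on the inner system satisfies*

$$\Psi(u_o)\le\frac2\delta\Big(\Psi(\mathbf B\mathbf u)+K^{-\eta}\Psi(\mathbf u)\Big).$$

*Proof.* The left side is at most 1, so we may assume $\Psi(\mathbf B\mathbf u)<1$ and $\Psi(\mathbf u)<K^\eta$. Then every entry of $\mathbf B\mathbf u$ has magnitude below 1, and $\Phi(\mathbf B\mathbf u)\le\Psi(\mathbf B\mathbf u)^{1/\rho}$.

Write $\mathbf u=\mathbf u'+\mathbf u''$, where $\mathbf u'$ keeps the $K$ entries of largest magnitude in each table. In particular, $u'_o=u_o$. Every entry $\xi$ of $\mathbf u''$ has $\Psi(\xi)\le\Psi(\mathbf u)/K<1$, and so $|\xi|^\rho=\Psi(\xi)^{1+\eta/\rho}$. It follows that

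$$\Phi(\mathbf u'')\le\Psi(\mathbf u)\big(\Psi(\mathbf u)/K\big)^{\eta/\rho}=\big(K^{-\eta}\Psi(\mathbf u)\big)^{1/\rho}.$$

By (3), the value of $\Phi$ on each defect of $\mathbf u'$ is at most

$$\Phi(\mathbf B\mathbf u)+\Phi(\mathbf u'')\le\beta:=\big(\Psi(\mathbf B\mathbf u)+K^{-\eta}\Psi(\mathbf u)\big)^{1/\rho}.$$

Lemma 5 now gives $\Psi(u_o)\le(2\beta/\delta)^\rho\le(2/\delta)\beta^\rho$. ∎

### 4.2 Noiseless measurements

By Lemma 6, the size of a solution grows by a large factor inside each node of the tree. By Lemma 4, at least half of the size of a table is passed on to some child. Combining these two facts gives the main result.

**Theorem 7.** *Let $(\mathbf A,\mathbf y)$ be produced by Algorithm 1 from a graph that is not 3-colorable. Then every $\mathbf x\in\mathbb R^m$ with $\|\mathbf x\|_0\le m^{1-\epsilon}$ satisfies*

$$\|\mathbf y-\mathbf A\mathbf x\|_2^2>m^{-1-\epsilon}.$$

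*Proof.* Merging the coefficients of repeated columns preserves $\mathbf A\mathbf x$ and does not increase $\|\mathbf x\|_0$. We may therefore regard $\mathbf x$ as a vector on the outer system, with blocks $\mathbf x_{\tau,T}$. Let $\mathcal E=\Psi(\mathbf y-\mathbf A\mathbf x)$, and let $M_i$ be the maximum of $\Psi(\mathbf x_{\tau,o})$ over the nodes $\tau$ of depth $i$.

Fix a node $\tau$ of depth $i<r$. For each $z\in\mathcal Z$, the entries at $\tau$ whose labels begin with $z$ form a vector $\mathbf u^z$ on the inner system. The vectors $\mathbf B\mathbf u^z$ are disjoint subvectors of $\mathbf A\mathbf x-\mathbf y$. Summing Lemma 6 over $z$ gives

$$\Psi(\mathbf x_{\tau,o})\le\frac2\delta\Big(\mathcal E+K^{-\eta}\sum_T\Psi(\mathbf x_{\tau,T})\Big). \tag{10}$$

Each block $\mathbf x_{\tau,T}$ has at most $m^{1-\epsilon}$ non-zero entries. By Corollary 3.1(b), Lemma 4 and (3), there is an $s$ such that

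$$\tfrac12\Psi(\mathbf x_{\tau,T})\le\Psi\big((G_{T,s})_*\mathbf x_{\tau,T}\big)\le\Psi(\mathbf x_{\tau(T,s),o})+\mathcal E\le M_{i+1}+\mathcal E.$$

Substituting this into (10) and using (6), we obtain

$$M_i\le\frac2\delta\mathcal E+\frac{4k_0}\delta K^{-\eta}(M_{i+1}+\mathcal E)\le\frac3\delta\mathcal E+K^{-\eta/2}M_{i+1}.$$

We have $K^{-\eta/2}\le1/2$ and $M_r\le m$, and the choice of $r$ ensures $K^{-r\eta/2}m\le1/2$. Iterating the recursion therefore yields $M_0\le6\mathcal E/\delta+1/2$.

The extra row of $\mathbf A$, together with (3), gives $1\le M_0+\mathcal E$. Hence $\mathcal E\ge\delta/14$.

Finally, Hölder's inequality gives $\mathcal E\le m^{1-\rho^2/2}\|\mathbf y-\mathbf A\mathbf x\|_2^{\rho^2}$. Since $\eta\le1/10$, we have $2/\rho^2\le2+5\eta=2+\epsilon/2$. By (6),

$$\|\mathbf y-\mathbf A\mathbf x\|_2^2\ge(\delta/14)^{3}\,m^{-1-\epsilon/2}>m^{-1-\epsilon}.\qquad∎$$

**Corollary 7.1.** *Fix $\epsilon\in(0,1)$ and $C>0$. Consider inputs $(\mathbf A,\mathbf y,k)$ with $\mathbf A\in\{0,\pm1\}^{n\times m}$ and $k\le2^{(\log m)^\epsilon}$, under the promise that $\mathbf y=\mathbf A\mathbf x$ for a $k$-sparse $\mathbf x\in\{0,1\}^m$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic polynomial or quasi-polynomial time algorithm does any of the following on all such inputs.*

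*(a) Return $\hat{\mathbf x}$ with $\|\hat{\mathbf x}\|_0\le km^{1-\epsilon}$ and $\|\mathbf y-\mathbf A\hat{\mathbf x}\|_2^2\le m^{-1-\epsilon}$, even when $n=m$.*

*(b) Return $\hat{\mathbf x}$ with $\|\hat{\mathbf x}\|_0\le km^{1-\epsilon}$ and $\|\mathbf y-\mathbf A\hat{\mathbf x}\|_2^2\le m^Cn^{1-\epsilon}$.*

*(c) Given also an integer $p\ge k^C$, return a $p$-sparse $\hat{\mathbf x}$ with $\|\mathbf y-\mathbf A\hat{\mathbf x}\|_2^2\le L^2/p^{1+\epsilon}$, where $L$ is as in Lemma 1.*

*Proof.* Run Algorithm 1 with a positive rational parameter $\epsilon'\le\epsilon/4$, and note that $k=m^{o(1)}$. Call $\hat{\mathbf x}$ a *witness* if $\|\hat{\mathbf x}\|_0\le m^{1-\epsilon'}$ and $\|\mathbf y-\mathbf A\hat{\mathbf x}\|_2^2\le m^{-1-\epsilon'}$. By Theorem 7, a witness exists only if the graph is 3-colorable. If the graph is 3-colorable, the promise holds by Theorem 2, and each algorithm produces a witness when $t$ is large:

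- In (a), the output is itself a witness.
- In (b), stack copies of $(\mathbf A,\mathbf y)$ until there are $n\ge m^{(C+3)/\epsilon}$ rows. On a single copy, the squared residual of the output is at most $m^{C+1}n^{-\epsilon}\le m^{-2}$.
- In (c), take $p=\lfloor m^{1-\epsilon'}\rfloor$. We have $L^2\le k^3$ and $(1-\epsilon')(1+\epsilon)\ge1+2\epsilon'$, so the output is a witness.

Running the algorithm for its allotted time and checking its output thus decides 3-colorability in quasi-polynomial time. ∎

*Remark 1:* Parts (a) and (b) replace the factor $2^{\log^{1-\epsilon}m}$ of [11] and [12] by $m^{1-\epsilon}$. Part (c) shows that the rate $1/p$ of Lemma 1 is optimal among efficient algorithms. On the satisfiable instances of Theorem 2, OLS reaches a squared residual of $m^{-1+\epsilon+o(1)}$ in $m^{1-\epsilon}$ steps, although $m^{o(1)}$ columns suffice for an exact fit.

*Remark 2:* The statement about exact solutions holds over every field. Replace $\Phi$ and $\Psi$ by $\|\cdot\|_0$ and take all defects to be zero. Lemma 4 and Step 1 of Lemma 5 are unchanged. Step 2 yields an $f$ for which each $\mathbf g_e^f$ has exactly one non-zero entry, and these entries define a proper coloring. So if the graph is not 3-colorable, $u_o\ne0$ forces $\|\mathbf u\|_0>K$. This gives (10) with $\mathcal E=0$, and the recursion then shows that $\mathbf A\mathbf x=\mathbf y$ has no $m^{1-\epsilon}$-sparse solution.

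### 4.3 Noisy measurements

We now return to model (1) with $\boldsymbol\nu\sim\mathcal N(\mathbf 0,\mathbf I)$. An estimator is a randomized algorithm that is given $k$ and reads its real inputs to polynomially many bits.

**Theorem 8.** *Fix $\epsilon\in(0,1)$ and $C>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no polynomial-time estimator has either of the following guarantees for all $k\le2^{(\log m)^\epsilon}$ and all $k$-sparse $\mathbf x\in\{0,1\}^m$.*

*(a) For every design $\mathbf A\in\{0,\pm1\}^{n\times m}$, with probability at least $2/3$ it returns an $m^{1-\epsilon}$-sparse $\hat{\mathbf x}$ with*

$$\|\mathbf A(\hat{\mathbf x}-\mathbf x)\|_2^2\le m^Cn^{1-\epsilon}.$$

*(b) For every covariance matrix $\boldsymbol\Sigma$, given $\boldsymbol\Sigma$ and $n=\lceil m^C\rceil$ measurements whose design rows are drawn independently from $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, with probability at least $2/3$ it returns an $m^{1-\epsilon}$-sparse $\hat{\mathbf x}$ with*

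$$(\hat{\mathbf x}-\mathbf x)^\top\boldsymbol\Sigma(\hat{\mathbf x}-\mathbf x)\le m^{-1-\epsilon}.$$

*Proof.* Decreasing $\epsilon$ only weakens the guarantees, so we may take it rational. Let $(\mathbf A_0,\mathbf y_0,k)$ be the output of Algorithm 1.

For (a), stack copies of $(\mathbf A_0,\mathbf y_0)$ until there are $n\ge m^{(C+3)/\epsilon}$ rows, and add Gaussian noise to the stacked response. For (b), let $\boldsymbol\Gamma$ be an $n\times m$ standard Gaussian matrix. Give the estimator the covariance $\boldsymbol\Sigma=\mathbf A_0^\top\mathbf A_0$, the design $\boldsymbol\Gamma\mathbf A_0$ and the response $\boldsymbol\Gamma\mathbf y_0+\boldsymbol\nu$. In both cases, the rounded inputs can be sampled in time polynomial in $m$ to within total variation distance $0.01$.

If the graph is 3-colorable, then $\mathbf y_0=\mathbf A_0\mathbf x$, so the data follow model (1). With probability at least $0.65$, the output is then $m^{1-\epsilon}$-sparse and satisfies $\|\mathbf y_0-\mathbf A_0\hat{\mathbf x}\|_2^2\le m^{-1-\epsilon}$. If the graph is not 3-colorable, no vector has both properties, by Theorem 7. Checking them decides 3-colorability with one-sided error. ∎

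*Remark 3:* In setting (a), the exhaustive-search estimator (2) has error $O(k\log m)=m^{o(1)}$ on every design [19]. The obstruction is therefore purely computational.

## 5 Application: Feature Selection for Linear Classifiers

Given labeled examples, the minimum feature set problem asks for a consistent linear threshold function that depends on as few coordinates as possible [11].

**Theorem 9.** *For every $\epsilon>0$, the minimum feature set problem with $m$ features has no polynomial-time $m^{1-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

*Proof.* Run Algorithm 1 with a rational parameter $\epsilon'\in(0,1)$ smaller than $\epsilon$. For each row $\mathbf A_i$ of $\mathbf A$, form the two points

$$\mathbf z_i^\pm=\big(\pm m^2\mathbf A_i,\ 1\mp m^2y_i\big)\in\mathbb Z^{m+1}.$$

Label these points positive, and label their negations negative. A weight vector $(\mathbf x,x_0)$ takes the value $x_0\pm m^2(\mathbf A_i\mathbf x-y_ix_0)$ at $\mathbf z_i^\pm$.

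If the graph is 3-colorable, let $\mathbf x$ be the vector from Theorem 2. Then $(\mathbf x,1)$ separates the examples using $k+1=m^{o(1)}$ features.

Conversely, suppose that $(\mathbf x,x_0)$ separates the examples with some threshold. Its value at each $\mathbf z_i^\pm$ exceeds its value at $-\mathbf z_i^\pm$, and is therefore positive. Hence $x_0>m^2|\mathbf A_i\mathbf x-y_ix_0|$ for all $i$, which gives $\|\mathbf y-\mathbf A(\mathbf x/x_0)\|_2^2<m^{-3}$. If the graph is not 3-colorable, Theorem 7 implies $\|\mathbf x\|_0>m^{1-\epsilon'}$. The ratio between the two cases is at least $m^{1-\epsilon'-o(1)}$, which exceeds $(m+1)^{1-\epsilon}$ for large $t$. ∎

## 6 Conclusions and Future Work

We showed that, unless NP has quasi-polynomial time algorithms, sparse linear regression cannot be approximated within $m^{1-\epsilon}$. This holds even for $\{0,\pm1\}$ designs with a binary solution of sparsity $m^{o(1)}$. The same instances show that no efficient method improves the $1/p$ convergence rate of OLS by a polynomial factor. The sparsity barrier carries over to noisy measurements, to Gaussian designs with known covariance, and to linear classification.

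Our reduction takes quasi-polynomial time, and we do not know whether the same conclusions follow from $\mathrm P\ne\mathrm{NP}$ alone. An inner system of polynomial size, with $K$ an arbitrarily large power of $k_0/\delta$, would be the natural route to such a result. It would also be of interest to determine the best achievable approximation factor up to lower-order terms in the exponent.

## Appendix

### A Proof of Lemma 3

It suffices to find, in every non-empty $\mathcal F$, one member that is congruent to another member for at most $2h_0w_0d_0$ values of $s$. We can then place it last and order the remaining members by induction.

Let $D=h_0w_0d_0$. Let $\mathcal Q$ be the space of polynomials $Q(Y,Z_0,\dots,Z_{w_0-1})$ over $\mathbb F_q$ with degree less than $D$ in $Y$ and less than $h_0$ in each $Z_i$. Its dimension is $Dh_0^{w_0}$. Using formal derivatives, write

$$Q[f]=Q\big(Y,f,f',\dots,f^{(w_0-1)}\big).$$

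For $f\in\mathcal F$, this polynomial has degree at most $2D-2$. Requiring $Q[f]=0$ for all $f\in\mathcal F$ imposes fewer than $2D|\mathcal F|\le\dim\mathcal Q$ homogeneous linear conditions, so a non-zero solution exists. Choose one of least total degree in the variables $Z_i$.

Since $\mathcal F$ is non-empty, $Q$ involves at least one $Z_i$. Let $j$ be the largest index that appears. As $h_0\le q$ and $q$ is prime, the partial derivative $\partial_jQ=\partial Q/\partial Z_j$ is a non-zero element of $\mathcal Q$ of smaller total degree. By minimality, $(\partial_jQ)[f]\ne0$ for some $f\in\mathcal F$. This polynomial has fewer than $2D$ roots. We claim that if $s$ is not one of them, then $f$ is congruent to no other member of $\mathcal F$ modulo $(Y-s)^{w_0}$.

Suppose otherwise, and let $g\ne f$ be such a member. Let $e$ be the order of vanishing of $g-f$ at $s$, so that $j<w_0\le e<q$. For each $i\le j$, the derivative $(g-f)^{(i)}$ vanishes at $s$ to order exactly $e-i$. Expanding $Q$ gives

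$$0=Q[g]-Q[f]=\sum_{i=0}^{j}(\partial_iQ)[f]\,(g-f)^{(i)}+R,$$

where each term of $R$ contains at least two factors of the form $(g-f)^{(i)}$ with $i\le j$.

The term with $i=j$ vanishes at $s$ to order exactly $e-j$. The terms with $i<j$ vanish to higher order, and so does $R$, because $2(e-j)>e-j$. The right side is therefore non-zero, a contradiction. ∎
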